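# Optimally invariant test for high dimensional hypotheses: the minimax deficiency of an unknown canonical basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear hypothesis with $r\ge2$ degrees of freedom on each of $d$ responses has many canonical forms, which differ by an $r\times r$ rotation. A signal that is sparse in one of them need not be equally sparse in another. This paper determines the minimax deficiency of tests that do not depend on this choice, for independent Gaussian noise with known variance and $p^{1-\beta}$ signals among $p=rd$ coordinates. Let $r=p^{a+o(1)}$. For $1/2<\beta<1-2a$, invariant detection has a sharp threshold, at which the Kullback–Leibler divergence of the sparse mixture equals $r(r-1)(\log\log p)/4$. This gives a new detection boundary and, except at one value of $\beta$, the squared minimax strength up to an additive $o(1)$. A likelihood ratio averaged over the orthogonal group attains the threshold. For fixed $r$ and $\beta\in(1/2,1)\setminus\{3/4\}$, the least absolute deficiency has order $\log\log\log p$, whereas every test based on the response-wise chi-square statistics has deficiency at least of order $\log\log p$. For $\beta>\max(1/2,1-2a)$, the least relative deficiency is polynomial in $p$, and its exponent is identified.

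**Keywords:** Brascamp–Lieb inequality, detection boundary, high dimensionality, invariance, minimax deficiency.

## 1 Introduction

The detection of rare and weak signals is a central topic in high dimensional testing. Its first order theory is the detection boundary of Ingster (1997) and Donoho and Jin (2004). Qiu, Chen and Qiu (QCQ hereafter) refined this theory by introducing the minimax relative deficiency (MRD) and the minimax absolute deficiency (MAD). In the spirit of Hodges and Lehmann (1970), these measure the extra sample size that a test needs to match the minimax test. To cover general linear hypotheses, QCQ rotate the data to a canonical form. Both their sparse alternatives and their tests are then defined in the canonical coordinates.

The canonical form is not unique. A comparison of three or more groups may use Helmert contrasts, polynomial contrasts or any other orthonormal system. The sum-of-squares ($L_2$) test is unaffected by this choice, but the maximum and higher criticism (HC) tests are affected. The usual remedy is to form one chi-square statistic for each response and to combine these statistics, as the maximum test of Cai and Xia (2014) does in a balanced design. This raises two questions. What is the least deficiency of a test that gives the same answer for every choice of contrasts? Does the usual remedy attain it?

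In this paper, we show that the cost of invariance is governed by the dimension $D=r(r-1)/2$ of the orthogonal group, where $r$ is the number of contrasts. Suppose that the number of signals exceeds $r^2$ by a power of $p$ and falls short of $\sqrt p$ by a power of $p$. Then invariant tests pass from powerless to fully powerful as the Kullback–Leibler divergence of the sparse mixture crosses $(D/2)\log\log p$. The same constant applies from $r=2$ up to polynomially large $r$. The usual remedy is suboptimal at second order for fixed $r$, and its MRD diverges once $r/\log p\to\infty$. The proposed test has MRD tending to one for every $r=p^{o(1)}$. We also find the optimal rates when the signals are polynomially fewer than $r^2$.

The closest earlier work concerns Gaussian mixtures with one unknown direction. Laurent et al. (2018) obtained rates up to constants in the dense regime, and Verzelen and Arias-Castro (2017) treated a sparse direction. Our alternatives have $r$ unknown orthogonal directions, each carrying rare signals. Iterated logarithms as the price of an unknown smoothness or sparsity parameter appear in Spokoiny (1996) and Ingster (2001). Here the unknown parameter ranges over a group whose dimension may grow polynomially. Our lower bound combines a truncated second moment, as in Butucea and Ingster (2013), with a Brascamp–Lieb inequality of Barthe et al. (2011). The exponent in that inequality produces exactly the constant $D$.

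Section 2 sets up the problem, and Section 3 constructs the test. Section 4 derives the threshold and the deficiencies. Section 5 makes the comparison with chi-square based tests, Section 6 treats large $r$, and Section 7 discusses limitations. All proofs are in the supplementary material (SM) that follows the references.

## 2 Canonical forms and invariant tests

We observe a matrix $Z\in\mathbb R^{r\times d}$ with independent entries $Z_{ij}\sim\mathcal N(\mu_{ij},1)$, where $r\ge2$ and $p=rd\to\infty$. For a fixed $\beta\in(0,1)$, let $k=\lceil p^{1-\beta}\rceil$. The hypotheses are
$$H_0:\mu=0\quad\text{vs.}\quad H_1:\mu\in\mathcal U(\beta,h),\tag{1}$$
where $\mathcal U(\beta,h)$ consists of the matrices with at least $k$ nonzero entries, each of absolute value at least $h$. Let $\mathcal O_r$ be the orthogonal group, with Haar probability measure $dU$.

**Example 1 (Analysis of variance).** Let $\bar Y\in\mathbb R^{(r+1)\times d}$ contain the means of $r+1$ independent Gaussian samples of size $n$ with identity covariance. A canonical form for testing equality of the means is $Z=\sqrt n\,G\bar Y$, where the rows of $G$ are any $r$ orthonormal contrasts.

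**Example 2 (Multi-response regression).** Let $\hat B$ be the least squares estimator for a full rank design $W$ with standard Gaussian errors. To test $AB=0$, where $A$ has full row rank $r$, one may take $Z=GA\hat B$ for any $r\times r$ matrix $G$ with $GA(W^{\rm T}W)^{-1}A^{\rm T}G^{\rm T}=I_r$.

In both examples, the possible choices of $G$ give exactly the matrices $UZ$ with $U\in\mathcal O_r$. For $r=1$ only a sign is at stake. For $r\ge2$, one entry of size $h$ in one form can become $r$ entries of size $h/\sqrt r$ in another.

We call a possibly randomized test $\psi$ *invariant* if $\psi(UZ)=\psi(Z)$ for all $U\in\mathcal O_r$. Fix $0<\alpha<\delta<1$. Following QCQ, the least strength of $\psi$ is
$$\mathcal H(\psi)=\inf\Big\{h>0:\inf_{\mu\in\mathcal U(\beta,h)}\mathbb E_\mu\psi\ge\delta\Big\}.$$
Let $\mathcal H_{\rm opt}$ and $\mathcal H_{\rm inv}$ be its infima over all level-$\alpha$ tests and over invariant level-$\alpha$ tests, respectively. The deficiencies of QCQ are
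$$\mathrm{MRD}(\psi)=\mathcal H^2(\psi)/\mathcal H_{\rm opt}^2,\qquad \mathrm{MAD}(\psi)=\mathcal H^2(\psi)-\mathcal H_{\rm opt}^2.$$
We write $\mathrm{MRD}_{\rm inv}$ and $\mathrm{MAD}_{\rm inv}$ when $\mathcal H(\psi)$ is replaced by $\mathcal H_{\rm inv}$.

Averaging a test over $\mathcal O_r$ shows that $\mathcal H_{\rm inv}$ is also the minimax strength of *all* tests against $\{U\mu:U\in\mathcal O_r,\ \mu\in\mathcal U(\beta,h)\}$. Our results therefore also describe the detection of a signal that is sparse in an unknown orthonormal basis of $\mathbb R^r$.

## 3 Optimally invariant test

For $\varepsilon=k/p$, define
$$\ell(z)=\log\{1-\varepsilon+\varepsilon e^{-h^2/2}\cosh(hz)\}.$$
This is the log likelihood ratio of $(1-\varepsilon)\mathcal N(0,1)+(\varepsilon/2)\{\mathcal N(h,1)+\mathcal N(-h,1)\}$ to $\mathcal N(0,1)$. The proposed statistic is
$$T_{k,h}=\int_{\mathcal O_r}\exp\Big\{\sum_{i,j}\ell\big((UZ)_{ij}\big)\Big\}\,dU.\tag{2}$$
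It is invariant and has mean one under $H_0$. Hence rejecting when $T_{k,h}\ge1/\alpha$ gives level $\alpha$ for every $r$ and $d$. Averaging over a group is the classical construction of invariant tests (Lehmann and Romano, 2022), and average likelihood ratios were used for sparse mixtures by Walther (2013).

To remove the dependence on $(k,h)$, let $T_*$ be the arithmetic mean of $T_{k',h'}$ over the grid
$$k'=\lceil(1+1/\log p)^i\rceil\le\sqrt p,\qquad h'^2=j/\log p\le2\log p,\tag{3}$$
where $i\ge0$ and $j\ge1$ are integers. The adaptive test $\psi_*$ rejects $H_0$ when $T_*\ge1/\alpha$. It is also invariant and of level $\alpha$.

## 4 Minimax deficiency under invariance

### 4.1 Detection threshold

Let $\phi$ be the standard normal density and put
$$J(h)=p\int\ell\,e^{\ell}\phi,\qquad D=r(r-1)/2.$$
Thus $J(h)$ is the Kullback–Leibler divergence from the null of $p$ independent draws from the mixture. We consider strengths satisfying
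$$h^2/(2\log p)\to\varrho\in(0,\beta).\tag{4}$$

**Theorem 1.** *Let $\beta\in(1/2,1)$ and $2\le r\le\sqrt p$, and assume (4). With the supremum taken over invariant level-$\alpha$ tests,*
$$\sup_\psi\inf_{\mu\in\mathcal U(\beta,h)}\mathbb E_\mu\psi\to\begin{cases}1,&\liminf J(h)/(D\log h)>1,\\ \alpha,&\limsup J(h)/(D\log h)<1.\end{cases}$$
*In the first case, the limit is attained by the test based on $T_{k,h}$.*

Informally, the likelihood ratio resolves rotations down to an angle of order $1/h$. There are about $h^D$ distinguishable bases, and $J(h)$ has to exceed the logarithm of this number. The lower bound shows that nothing is gained by searching for only some of the $r$ directions, or by searching at a coarser resolution.

### 4.2 Least strength function

Assume from now on that
$$\log r/\log p\to a\in[0,1].\tag{5}$$
Let $\beta_a=3(1-2a)/4$. For $1/2<\beta<1-2a$, define
$$\rho_a(\beta)=\begin{cases}\beta-1/2+a,&\beta\le\beta_a,\\ \big(\sqrt{1-2a}-\sqrt{1-2a-\beta}\,\big)^2,&\beta>\beta_a.\end{cases}\tag{6}$$
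The function $\rho_0$ is the Ingster–Donoho–Jin boundary. Put $N=(D/2)\log\log p$. When $\beta>\beta_a$, let $s=\{(1-2a)/\rho_a(\beta)\}^{1/2}\in(1,2)$ and
$$I(s)=\frac{\pi}{s(s-1)\sin\{\pi(s-1)\}},\qquad t_p^2=2\log\frac{pI(s)}{N}-\log\{\pi\rho_a(\beta)\log p\}.$$

**Theorem 2.** *Assume (5) and $1/2<\beta<1-2a$. Then both $\mathcal H^2_{\rm inv}$ and $\mathcal H^2(\psi_*)$ are asymptotic to $2\rho_a(\beta)\log p$. If $\beta\ne\beta_a$, then $\mathcal H_{\rm inv}^2=h_p^2+o(1)$, where*
$$h_p^2=\begin{cases}(2\beta-1)\log p+\log\{r(r-1)\log\log p\},&\beta<\beta_a,\\ \big[t_p-\{t_p^2-2\log(2p^\beta)\}^{1/2}\big]^2,&\beta>\beta_a.\end{cases}\tag{7}$$
*In this case, moreover, $\mathcal H^2(\psi_*)\le\mathcal H_{\rm inv}^2+Cr^{-2}+o(1)$ for a constant $C=C(a,\beta)$.*

Unlike the expansion of $\mathcal H_{\rm opt}^2$, formula (7) involves neither $\alpha$ nor $\delta$. The invariant maximin power rises from $\alpha$ to one within a vanishing interval of $h^2$. The last assertion shows that adaptation to $\beta$ and $h$ costs at most $O(1)$, and only $o(1)$ when $r\to\infty$.

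### 4.3 Minimax deficiency measures

Let $z_\alpha$ be the upper $\alpha$ quantile of $\mathcal N(0,1)$, and let $c_2=\sqrt{1-\beta}$ and $c_1=1-c_2$. Theorem 1 of QCQ gives
$$\mathcal H^2_{\rm opt}=\begin{cases}\sqrt2\{z_\alpha-z_\delta+o(1)\}p^{\beta-1/2},&0<\beta<1/2,\\ (2\beta-1)\log p+\log\{2(z_\alpha-z_\delta)^2\}+o(1),&1/2<\beta<3/4,\\ 2c_1^2\log p+(c_1^2/c_2)\log\log p+O(1),&3/4<\beta<1.\end{cases}\tag{8}$$
By monotonicity in $\beta$, we have $\mathcal H_{\rm opt}^2\sim2\rho_0(\beta)\log p$ throughout $(1/2,1)$. For $\beta<1/2$, the $L_2$ test is invariant and attains (8), so $\mathrm{MRD}_{\rm inv}\to1$. For sparse signals we obtain the following.

**Corollary 1.** *Assume (5) and $1/2<\beta<1-2a$. Then $\mathrm{MRD}_{\rm inv}\to\rho_a(\beta)/\rho_0(\beta)$, and this limit equals one if and only if $a=0$. If $\beta<\beta_a$, then*
$$\mathrm{MAD}_{\rm inv}=\log\log\log p+\log\frac{r(r-1)}2-2\log(z_\alpha-z_\delta)+o(1).$$
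*If $r$ is fixed and $\beta>3/4$, then $\mathrm{MAD}_{\rm inv}=(2c_1^2/c_2)\log\log\log p+O(1)$.*

## 5 Power comparison

Let $Z_j$ be the $j$-th column of $Z$. A *norm test* is a test that depends on the data only through the chi-square statistics $\|Z_1\|^2,\dots,\|Z_d\|^2$. This class contains the $L_2$ test, the maximum and HC tests applied to the $d$ chi-square $p$-values, and every combination of them, including power enhancement combinations.

**Theorem 3.** *Let $\beta\in(1/2,1)$ and let $\psi$ be any sequence of level-$\alpha$ norm tests.*

*(i) If $r$ is fixed and $\beta\ne3/4$, then*
$$\mathrm{MAD}(\psi)\ge(r-1)\max(1/2,c_1)\log\log p-O(1).$$

*(ii) If $r/\log p\to\infty$ and $r\le\sqrt p$, then $\mathrm{MRD}(\psi)\to\infty$.*

In the setting of part (i), Theorem 2 and Corollary 1 give $\mathrm{MAD}(\psi_*)=O(\log\log\log p)$. Norm tests are thus suboptimal among invariant tests already for three groups. In the setting of part (ii), $\mathrm{MRD}(\psi_*)$ stays bounded whenever $\beta<1-2a$.

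The reason is that a norm test is invariant under a separate rotation of each column. A change of contrasts rotates all columns together, so norm tests discard the information that many signals share a direction.

## 6 Large numbers of contrasts

When $\beta>1-2a$, there are fewer signals than parameters in the rotation. Let
$$n_0=\lceil k/r\rceil,\qquad e_1=\tfrac12\min(a,\,2a+\beta-1),\qquad e_2=\beta-\tfrac12.$$
Besides the $L_2$ test, we use a *scan test* that rejects for large $\max_v\|Zv\|^2$. Here $v\in\mathbb R^d$ ranges over the vectors with $n_0$ entries equal to $\pm n_0^{-1/2}$ and all others zero. This is an invariant statistic of the sparse eigenvalue type studied by Berthet and Rigollet (2013).

**Theorem 4.** *Assume (5) and $\max(1/2,1-2a)<\beta<1$. Then both $\mathcal H_{\rm inv}^2$ and $\mathrm{MRD}_{\rm inv}$ equal $p^{\min(e_1,e_2)+o(1)}$. If $e_1\ne e_2$, then*
$$\mathcal H_{\rm inv}^2\asymp\min\big\{(r\log p/n_0)^{1/2},\ \sqrt p/k\big\}.$$

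Table 1 collects the regimes. Its third row is a range of sparse signals in which no invariant test improves on the rate of the $L_2$ test.

**Table 1.** Invariant minimax strength for $r=p^{a+o(1)}$. Some ranges are empty for a given $a$.

| Range of $\beta$ | $\mathcal H_{\rm inv}^2$ | Attained by |
|---|---|---|
| $0<\beta<1/2$ | $\sim\mathcal H^2_{\rm opt}$ | $L_2$ |
| $1/2<\beta<1-2a$ | $\sim2\rho_a(\beta)\log p$ | $\psi_*$ |
| $1/2<\beta<\min\{2a,(1+a)/2\}$ | $\asymp\sqrt p/k$ | $L_2$ |
| $\max(2a,1-2a)<\beta<1-a$ | $\asymp r(\log p/k)^{1/2}$ | scan |
| $\max\{1-a,(1+a)/2\}<\beta<1$ | $\asymp(r\log p)^{1/2}$ | scan |

## 7 Discussion

For $r=p^{o(1)}$, the cost of not knowing the canonical basis is invisible to the detection boundary, but the MAD reveals it. For polynomially many contrasts, the boundary moves to (6) as long as $\beta<1-2a$. Beyond that point, sparse signals of logarithmic squared strength cannot be detected invariantly.

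The results are asymptotic and assume independent Gaussian noise with known variance. We have not treated the lines $\beta=1/2$ and $\beta=1-2a$, or the higher order terms at $\beta=\beta_a$. For fixed $r$, the additional cost of adapting to $(\beta,h)$ is bounded but not identified. Finally, (2) is a $D$-dimensional integral, and we do not know whether a polynomial time test attains (6) when $a>0$.

## References

Barthe, F., Cordero-Erausquin, D., Ledoux, M., and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*, 2011(10):2177–2216. Numbering as in arXiv:0907.2858.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.*, 41(4):1780–1815.

Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 19(5B):2652–2688.

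Cai, T. T. and Xia, Y. (2014). High-dimensional sparse MANOVA. *J. Multivariate Anal.*, 131:174–196.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32(3):962–994.

Hodges, Jr., J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.*, 41:783–801.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6(1):47–69.

Ingster, Y. I. (2001). Adaptive detection of a signal of growing dimension. I. *Math. Methods Statist.*, 10:395–421.

Laurent, B., Marteau, C., and Maugis-Rabusseau, C. (2018). Multidimensional two-component Gaussian mixtures detection. *Ann. Inst. Henri Poincaré Probab. Stat.*, 54(2):842–865.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28(5):1302–1338.

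Lehmann, E. L. and Romano, J. P. (2022). *Testing Statistical Hypotheses*. Springer.

Qiu, J., Chen, S. X., and Qiu, Y. Optimally adaptive test for high dimensional hypotheses via minimax deficiency. Manuscript.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24(6):2477–2498.

Szarek, S. J. (1982). Nets of Grassmann manifold and orthogonal group. In *Proceedings of Research Workshop on Banach Space Theory*, 169–185. University of Iowa.

Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *Ann. Statist.*, 45(5):1920–1950.

Walther, G. (2013). The average likelihood ratio for large-scale multiple testing and detecting sparse mixtures. *IMS Collections*, 9:317–326.

---

# Supplementary material

Throughout, $\xi\sim\mathcal N(0,1)$ and $p$ is sufficiently large. Positive constants $c,C$ may change from line to line. They do not depend on $p$, and they depend on $r$ only when $r$ is declared fixed.

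## S1 Preliminary lemmas

Let $\beta\in(1/2,1)$ and $\varepsilon\sim p^{-\beta}$, and assume (4). Write
$$w(z)=\varepsilon e^{-h^2/2}\cosh(hz),\qquad f(y)=(1+y)\log(1+y)-y,\qquad m(x)=\mathbb E\ell(x+\xi).$$
The function $\ell=\log(1-\varepsilon+w)$ is even, convex and $h$-Lipschitz, and $\ell>-2\varepsilon$. Hence $m$ is even and convex, with minimum $m(0)\le0$. For even functions $g$, we have $\mathbb E\{w(\xi)g(\xi)\}=\varepsilon\mathbb Eg(h+\xi)$. In particular,
$$\kappa:=J(h)/p=\mathbb Ef\{w(\xi)-\varepsilon\}=(1-\varepsilon)m(0)+\varepsilon m(h).$$

Let $t>0$ solve $w(t)=1$, and put $b=(h+t)/2$. Then
$$ht=h^2/2+\log(2/\varepsilon)+o(1),\qquad t/h\to s:=\frac{\varrho+\beta}{2\varrho}>1,\tag{S1}$$
and $\tfrac12e^{h(|z|-t)}\le w(z)\le2e^{h(|z|-t)}$.

**Lemma S1.** *The following bounds hold, where an omitted argument is $\xi$.*

*(a) $-m(0)+\mathbb E\ell^2+\mathbb E(e^\ell\ell^2)\le C\kappa$.*

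*(b) $\mathbb E[e^\ell\{\log_+(w/M)\}^j]\le C\kappa M^{-c}$ for $M\ge1$ and $j=1,2$.*

*(c) $\mathbb E\ell^2(x+\xi)\le C\{m(x)-m(0)+\varepsilon\}$ for $|x|\le b$.*

*(d) $|m'(x)|\le h\{m(x)+2\varepsilon\}$ for all $x$.*

*(e) $\varepsilon\,\mathbb E\min\{w(x+\xi),1\}\le Ch\kappa\,e^{-ch(h-|x|)}$ for $|x|\le h$.*

*Proof.* Let $Y_x=h(|x+\xi|-t)$. We have $t-b\ge ch$, and $\mathbb P(\xi>z+v)\le e^{-zv}\mathbb P(\xi>z)$ for $z,v\ge0$. Therefore
$$\mathbb P(Y_x>v)\le e^{-cv}\,\mathbb P(Y_x>0),\qquad |x|\le b,\ v\ge0.\tag{S2}$$
On $\{Y_x>0\}$, we have $\log w(x+\xi)\le Y_x$ and $\log(3/2)\le\ell(x+\xi)\le\log2+Y_x$. Where $w>1$, we have $e^\ell\le2w\le Cf(w-\varepsilon)$. Thus
$$\varepsilon\,\mathbb P(Y_h>0)=\mathbb E(w;\,w>1)\le C\kappa.\tag{S3}$$

For $y\ge-1/2$, both $y-\log(1+y)$ and $\log^2(1+y)$ are at most $Cf(y)$. This bounds the first two terms in (a), and also the third term on $\{w\le1\}$. The rest of the third term is at most $2\varepsilon\mathbb E\{(\log2+Y_h)^2;Y_h>0\}$, which is $O(\kappa)$ by (S2) and (S3). Likewise, the left side of (b) is at most $2\varepsilon\mathbb E(Y_h-\log M)_+^j\le C\kappa M^{-c}$.

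For (c), we have $\ell^2\le\ell_++4\varepsilon^2$ on $\{Y_x\le0\}$. By (S2), the event $\{Y_x>0\}$ contributes at most $C\mathbb P(Y_x>0)\le C\mathbb E\ell_+(x+\xi)$. It remains to note that $\mathbb E\ell_+(x+\xi)\le m(x)+2\varepsilon$ and $m(0)\le0$.

Part (d) follows from $|\ell'|\le h\{1-(1-\varepsilon)e^{-\ell}\}\le h\{\ell-\log(1-\varepsilon)\}$.

For (e), let $\gamma=\min(1,t/h-1)\ge c$ and $A_0=\exp\{\gamma h(h-t)+\gamma^2h^2/2\}$. Since $\min(w,1)\le w^\gamma$,
$$\mathbb E\min\{w(x+\xi),1\}\le4A_0e^{-\gamma h(h-|x|)}.$$
Let $z_0=(1+\gamma)h\le t$. On $[z_0-1/h,z_0]$ we have $2\varepsilon\le w\le1$, so that $f(w-\varepsilon)\phi(z)\ge cw^2\phi(z)\ge c\varepsilon w\,\phi(z-h)$. Integration gives
$$\kappa\ge c\varepsilon h^{-1}\exp\{h(z_0-t)-\gamma^2h^2/2\}=c\varepsilon A_0/h.$$
The equality holds because either $\gamma=1$ or $z_0=t$. ∎

**Lemma S2.** *If $s>2$, then $\kappa\sim\varepsilon^2e^{h^2}/4$. If $1<s<2$, then $\kappa\sim2I(s)\phi(t)/h$.*

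*Proof.* Let $y=w-\varepsilon$. Then $f(y)\le y^2$ and $\mathbb Ey^2=\varepsilon^2\{\cosh(h^2)-1\}$.

Suppose $s>2$. On $|z|\le h+t/2$, we have $y\to0$ uniformly, so $f(y)=\{1+o(1)\}y^2/2$. The complementary region contributes at most $2\varepsilon^2e^{h^2}\mathbb P(\xi>t/2-h)=o(\varepsilon^2e^{h^2})$ to $\mathbb Ey^2$. This proves the first claim.

Suppose $1<s<2$. The set $\{y<0\}$ contributes at most $\varepsilon^2$ to $\kappa$. This is $o\{\phi(t)/h\}$ by (S1), since $2s-1>s^2/2$. On $\{z>0,\ y\ge0\}$, substitute $z=t+v/h$. Then $0\le y\le2e^v$, $y\to e^v$ and $\phi(z)=\phi(t)\exp\{-tv/h-v^2/(2h^2)\}$. Dominated convergence and two integrations by parts give
$$\frac{h\kappa}{2\phi(t)}\to\int_0^\infty f(x)x^{-s-1}dx=\frac1{s(s-1)}\int_0^\infty\frac{x^{1-s}}{1+x}\,dx=I(s).\qquad∎$$

Let $u$ be uniform on the unit sphere of $\mathbb R^r$. We shall use
$$\mathbb P(|u_1|\ge x)\le(1-x^2)^{(r-1)/2}\quad(0\le x\le1),\qquad\mathbb Ee^{xu_1}\le e^{x^2/(2r)}\quad(x\in\mathbb R).\tag{S4}$$
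The first bound holds because $1-u_1^2\sim\mathrm{Beta}\{(r-1)/2,1/2\}$ is stochastically larger than $\mathrm{Beta}\{(r-1)/2,1\}$. The second follows from $\mathbb Eu_1^{2j}\le(2j-1)!!/r^j$.

**Lemma S3** (Barthe et al., 2011)**.** *Let $U_1,\dots,U_r$ be the rows of $U$. For nonnegative measurable functions $F_i$ on the sphere,*
$$\int_{\mathcal O_r}\prod_{i=1}^rF_i(U_i)\,dU\le\prod_{i=1}^r\{\mathbb EF_i^2(u)\}^{1/2}.$$

This is their Proposition 11 for the partition into singletons, stated there for the columns of a matrix in $SO(r)$. Transposing, and changing the sign of one row for the other component of $\mathcal O_r$, gives the form above.

## S2 Proof of the upper bound in Theorem 1

The upper bound follows at once from the next proposition.

**Proposition S1.** *Let $\beta\in(1/2,1)$, let $k\sim p^{1-\beta}$ be integers and let $\varepsilon=k/p$. Assume (4) and $J=J(h)\ge D\log h$. Then*
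$$\log T_{k,h}\ge\{1-o(1)\}J-D\log h$$
*with probability tending to one, uniformly over $\mu$ having at least $k$ entries of absolute value at least $h$.*

*Proof.* **Step 1: localization.** Let $\tau=1/(h\log h)$ and $\mathcal B=\{U\in\mathcal O_r:\|U-I_r\|_{\rm op}\le\tau\}$. We bound its Haar measure $|\mathcal B|$ by a standard covering argument (cf. Szarek, 1982).

Every element of $SO(r)$ is the exponential of a skew-symmetric matrix of norm at most $\pi$. The exponential map is 1-Lipschitz on the $D$-dimensional space of skew-symmetric matrices. Hence $SO(r)$ is covered by at most $(1+2\pi/\tau)^D$ translates of $\mathcal B$, and $\log|\mathcal B|\ge-\{1+o(1)\}D\log h$.

Let $R$ be uniform on $\mathcal B$. Jensen's inequality gives
$$\log T_{k,h}\ge\log|\mathcal B|+S,\qquad S=\sum_jS_1(Z_j),\qquad S_1(z)=\mathbb E_R\sum_i\ell\big((Rz)_i\big).$$
It suffices to show that $S\ge\{1-o(1)\}J$ with probability tending to one.

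**Step 2: monotonicity.** For every diagonal sign matrix $\Gamma$, the matrices $\Gamma R\Gamma$ and $R$ have the same law. As $\ell$ is even, $S_1(\Gamma z)=S_1(z)$. Being also convex, $S_1$ is nondecreasing in each $|z_i|$. Since $|x+\xi|$ is stochastically increasing in $|x|$, we may assume that $\mu$ has exactly $k$ entries equal to $h$ and all others zero.

**Step 3: the mean.** We have $\mathbb ES=\sum_{i,j}\mathbb E_R\,m\{(R\mu)_{ij}\}$. Sign symmetry gives $\mathbb ER_{il}=0$ for $l\ne i$. Also $R_{ii}\ge1-\tau^2/2$, because the $i$-th column of $R-I_r$ has squared norm $2-2R_{ii}$.

At a signal position, Jensen's inequality and Lemma S1(d) therefore give
$$\mathbb E_R\,m\{(R\mu)_{ij}\}\ge m\{(1-\tau^2/2)h\}\ge e^{-\tau^2h^2/2}m(h)-2\varepsilon.$$
Every other position contributes at least $m(0)$. Now $J=(p-k)m(0)+km(h)$, so $0\le km(h)\le CJ$ by Lemma S1(a). Since $\tau h\to0$ and $k\varepsilon\to0$, we obtain $\mathbb ES\ge\{1-o(1)\}J$.

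**Step 4: the variance.** Let $v(x)=\mathrm{Var}\,\ell(x+\xi)$, which is at most $h^2$ by the Lipschitz property. Given $R$, the entries of $RZ$ are independent. Convexity of the variance thus gives
$$\mathrm{Var}\,S\le\sum_{i,j}\mathbb E_R\,v\{(R\mu)_{ij}\}.$$
Columns without signals contribute at most $pv(0)\le CJ$.

The other columns have at most $kr$ entries. For each of them, $(R\mu)_{ij}=R_{ii}\mu_{ij}+\sum_{l\ne i}R_{il}\mu_{lj}$. By sign symmetry, the last sum has the law of a conditional Rademacher sum whose squared coefficients total at most $\tau^2h^2$. Hoeffding's inequality yields
$$\mathbb P_R\{|(R\mu)_{ij}|>b\}\le2e^{-c/\tau^2}=o(p^{-2}).$$
Using Lemma S1(c) on the complementary event and $m\ge m(0)$, we get
$$\mathrm{Var}\,S\le CJ+C\{\mathbb ES-pm(0)\}+Ckr\varepsilon+o(1)\le C\,\mathbb ES.$$
Here we used $-pm(0)\le CJ$ and $kr\varepsilon=o(r)=o(J)$. Since $\mathbb ES\to\infty$, Chebyshev's inequality completes the proof. ∎

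## S3 Proof of the lower bound in Theorem 1

**Step 1: the prior.** In this section, replace $\varepsilon=k/p$ by $\varepsilon=(1+k^{-1/4})k/p$. Since $0\le yf'(y)\le Cf(y)$ for $y\ge-1/2$, this changes $\kappa$ by a factor $1+o(1)$. Hence there is a fixed $\eta\in(0,1/3)$ such that
$$d\kappa\le(1-3\eta)K,\qquad K=\tfrac12(r-1)\log h.$$
Note that $r\varepsilon\to0$ and $p\varepsilon^2\to0$.

Under the prior $\pi$, the columns of $\mu$ are independent. Each is zero with probability $1-r\varepsilon$. Otherwise it has a single entry $\pm h$, with uniform position and sign. The number of signals is binomial with mean $k+k^{3/4}$, so $\pi\{\mathcal U(\beta,h)\}\to1$. The likelihood ratio is
$$\Lambda(Z)=\prod_{j=1}^d\Big\{1-r\varepsilon+\sum_{i=1}^rw(Z_{ij})\Big\}.$$
For an invariant test, $\mathbb E_\pi\psi=\mathbb E_0\{\psi\int\Lambda(UZ)dU\}$. It therefore suffices to prove that $\int\Lambda(UZ)dU\to1$ in $L_1(\mathbb P_0)$.

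**Step 2: truncation.** Let $M=\exp(\log^2h)$. Let $\mathcal E$ be the set of matrices for which every row $i$ satisfies
$$\sum_j\ell(Z_{ij})\le(1-2\eta)K,\qquad\sum_j\log_+\{w(Z_{ij})/M\}\le r/h.\tag{S5}$$
Under $\mathbb P_\pi$, each row has independent entries with density $e^\ell\phi$. By Lemma S1(a), the first sum has mean $d\kappa$ and variance at most $CK$. By Lemma S1(b), the second has mean and variance at most $CKM^{-c}=o(r/h^2)$. Chebyshev's inequality and a union bound over the rows give
$$\mathbb P_\pi(\mathcal E^c)\le Cr/K+Ch^2M^{-c}K/r\to0.$$

Put $Y=\int(\Lambda1_{\mathcal E})(UZ)\,dU$, so that $\mathbb E_0Y=\mathbb P_\pi(\mathcal E)\to1$. It remains to prove $\mathbb E_0Y^2\le1+o(1)$. Indeed, this gives $Y\to1$ in $L_2$, while $\int\Lambda(UZ)dU-Y$ is nonnegative with mean $o(1)$. Dropping one indicator and using rotation invariance of $\mathbb P_0$,
$$\mathbb E_0Y^2\le\int\mathbb E_\pi\{(\Lambda1_{\mathcal E})(UZ)\}\,dU.\tag{S6}$$

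**Step 3: a pointwise bound for fixed $U$.** Let $x_0=(2\beta-1)/4$ and $\zeta=h^{-2}\log^3h$. Classify the rows of $U$, and define functions $w_i$, as follows:

- $i\in I_0$ if $\|U_i\|_\infty\le x_0$, and then $w_i=w$;
- $i\in I_1$ if $x_0<\|U_i\|_\infty\le1-\zeta$, and then $w_i=\min(w,M)$;
- $i\in I_2$ if $\|U_i\|_\infty>1-\zeta$, and then $w_i=0$.

Raising $w_i$ to $w$ one index at a time shows that, for $z\in\mathbb R^r$,
$$1-r\varepsilon+\sum_iw(z_i)\le\Big\{1-r\varepsilon+\sum_iw_i(z_i)\Big\}\prod_{i\in I_1}\max\Big\{1,\frac{w(z_i)}M\Big\}\prod_{i\in I_2}\Big\{1+\frac{w(z_i)}{1-r\varepsilon}\Big\}.$$
By concavity,
$$\log\Big(1+\frac w{1-r\varepsilon}\Big)\le\frac{1-\varepsilon}{1-r\varepsilon}\{\ell-\log(1-\varepsilon)\}.$$
The sum of the right side along a row satisfying (S5) is at most
$$(1+2r\varepsilon)\{(1-2\eta)K+d\varepsilon+d\varepsilon^2\}\le d\varepsilon+(1-\eta)K,$$
because $rd\varepsilon^2=p\varepsilon^2\to0$.

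Apply these bounds to the columns of $UZ$, which are independent under $\mathbb P_\pi$. Using $1+x\le e^x$, we obtain
$$\mathbb E_\pi\{(\Lambda1_{\mathcal E})(UZ)\}\le\exp\Big\{|I_2|(1-\eta)K+|I_1|\frac rh+\sum_{i\notin I_2}\Delta_i\Big\},\tag{S7}$$
where $\Delta_i=d[\mathbb E_\pi w_i\{(UZ)_{i1}\}-\varepsilon]$. For $i\in I_2$, the term $d\varepsilon$ has cancelled against $\Delta_i=-d\varepsilon$.

**Step 4: bounding $\Delta_i$.** Let $g_i(x)=\mathbb Ew_i(x+\xi)$. This function is even and at most $\varepsilon\cosh(hx)$. Conditioning on the first column of $\mu$ gives
$$\Delta_i=d\Big\{(1-r\varepsilon)g_i(0)+\varepsilon\sum_lg_i(hU_{il})-\varepsilon\Big\}\le d\varepsilon\sum_l\{g_i(hU_{il})-\varepsilon\}.$$

For $|x|\le x_0$, we have $\cosh(h^2x)-1\le x^2h^4e^{h^2x_0}$. Since $\sum_{i,l}U_{il}^2=r$, the entries with $|U_{il}|\le x_0$ contribute in total at most
$$p\varepsilon^2h^4e^{h^2x_0}=p^{1-2\beta+2\varrho x_0+o(1)}\to0.$$

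A row in $I_0$ has no other entries. A row in $I_1$ has at most $x_0^{-2}$ other entries, each with $|U_{il}|\le1-\zeta$. By Lemma S1(e) and $\min(w,M)\le M\min(w,1)$, they contribute at most
$$Cd\kappa hMe^{-c\zeta h^2}\le CKh\exp(\log^2h-c\log^3h)\le r/h.$$

Thus, uniformly in $U$, the right side of (S7) is at most $\{1+o(1)\}\prod_iF(U_i)$. Here $F$ equals $1$, $e^{2r/h}$ and $e^{(1-\eta)K}$ on the three ranges of $\|\cdot\|_\infty$ that define $I_0$, $I_1$ and $I_2$.

**Step 5: integration over the group.** By (S4) and $e^{2K}=h^{r-1}$,
$$r\{\mathbb EF^2(u)-1\}\le r^2(1-x_0^2)^{(r-1)/2}(e^{4r/h}-1)+r^2\big(2h^{-2\eta}\log^3h\big)^{(r-1)/2}.$$
The first term is at most $Cr^3e^{-cr}/h$. Both terms therefore tend to zero as $h\to\infty$, uniformly in $r\ge2$. By (S6) and Lemma S3,
$$\mathbb E_0Y^2\le\{1+o(1)\}\{\mathbb EF^2(u)\}^{r/2}=1+o(1).\qquad∎$$

## S4 Proofs of Theorem 2 and Corollary 1

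The assumptions imply $a<1/4$, so $r\le\sqrt p$. Suppose first that $\beta\ne\beta_a$, and let $h^2=h_p^2+x$ with $x$ bounded. Then (4) holds with $\varrho=\rho_a(\beta)\in(0,\beta)$, and $D\log h\sim N$.

If $\beta<\beta_a$, then $\varrho<\beta/3$ and $s>2$ in (S1). Lemma S2 gives $J(h)\sim Ne^x$.

If $\beta>\beta_a$, the limit $s$ in (S1) equals the value in Section 4.2. By (7), $h_pt_p=h_p^2/2+\log(2p^\beta)$. Comparing with (S1) gives $t^2=t_p^2-s(s-1)x+o(1)$. The definition of $t_p$ gives $2pI(s)\phi(t_p)/h\sim N$. Lemma S2 then yields $J(h)\sim Ne^{s(s-1)x/2}$.

In both cases there is a constant $\theta=\theta(a,\beta)>0$ such that
$$J(h)/(D\log h)=e^{\theta x}+o(1).\tag{S8}$$
The classes $\mathcal U(\beta,h)$ are nested in $h$. Applying Theorem 1 for each fixed $x\ne0$ therefore proves $\mathcal H_{\rm inv}^2=h_p^2+o(1)$.

The grid (3) has $O(\log^4p)$ points. It contains a point with $k'\le k$, $k'\sim k$, $h'\le h$ and $h'^2=h^2+o(1)$. Relation (S8) also holds at this point. For $x$ positive and bounded away from zero, Proposition S1 gives
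$$\log T_*\ge\big[\{e^{\theta x}-1-o(1)\}D-8\big]\log h$$
with probability tending to one, uniformly over $\mathcal U(\beta,h)$. Hence
$$\mathcal H^2(\psi_*)\le h_p^2+\theta^{-1}\log(1+8/D)+o(1),$$
which is the stated bound. The first order assertions at $\beta=\beta_a$ follow because least strengths are nondecreasing in $\beta$ and $\rho_a$ is continuous.

The first two assertions of Corollary 1 follow from Theorem 2 and (8), since $\rho_a(\beta)$ is strictly increasing in $a$. For fixed $r$ and $\beta>3/4$,
$$t_p^2=2\log p-\log\log p-2\log\log\log p+O(1).$$
Expanding the square roots in (7) gives
$$h_p^2=2c_1^2\log p+(c_1^2/c_2)(\log\log p+2\log\log\log p)+O(1).$$
Subtracting (8) proves the last assertion. ∎

## S5 Proof of Theorem 3

Let the entries of the first row of $\mu$ independently equal $h$ with probability $\varepsilon_1=2k/d$, and let all other entries be zero. Then $\mu\in\mathcal U(\beta,h)$ with probability tending to one.

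The power of a norm test is unchanged if the columns are rotated independently and uniformly. After this rotation, a column has likelihood ratio $1-\varepsilon_1+\bar w$, where
$$\bar w(z)=\varepsilon_1e^{-h^2/2}\,\mathbb Ee^{h\|z\|u_1}.$$
Since $(\sqrt{1+y}-1)^2\le\min(y^2,|y|)$, its squared Hellinger distance $\mathsf H^2$ from the null satisfies
$$\mathsf H^2\le\varepsilon_1^2(\mathbb Ee^{h^2u_1}-1),\qquad\mathsf H^2\le\varepsilon_1^2+\mathbb E_0\min(\bar w^2,\bar w).\tag{S9}$$
If $d\mathsf H^2\to0$, every level-$\alpha$ norm test has worst-case power at most $\alpha+o(1)$.

For part (ii), let $h^2=A\log p$ with $A$ an arbitrary positive constant. Then $h^4/r=o(\log p)$, and (S4) gives
$$d\mathsf H^2\le2k^2h^4p^{-1}e^{h^4/(2r)}\to0.$$
Hence $\mathcal H^2(\psi)/\log p\to\infty$, while $\mathcal H^2_{\rm opt}\asymp\log p$.

For part (i), let $r$ be fixed, and let $\omega\to\infty$ with $\omega\le\log\log p$. Integrating the tail bound in (S4) gives $\mathbb Ee^{xu_1}\le Cx^{-(r-1)/2}e^x$ for $x>0$.

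If $\beta<3/4$, take
$$h^2=(2\beta-1)\log p+\tfrac12(r-1)\log\log p-\omega.$$
The first bound in (S9) gives $d\mathsf H^2\le Ce^{-\omega}\to0$.

If $\beta>3/4$, take $h=t_1-t_2$, where $t_1,t_2>0$ satisfy
$$t_1^2=2\log p+(r-2)\log\log p+\omega,\qquad t_2^2=2(1-\beta)\log p-\log\log p+\omega.$$
Then $ht_1-h^2/2=\beta\log p+\frac12(r-1)\log\log p$. With $x=\|z\|$, it follows that
$$\bar w(z)\le C(h/x)^{(r-1)/2}e^{h(x-t_1)}.$$
The null density of $x$ is at most $Cx^{r-1}\phi(t_1)e^{-t_1(x-t_1)}$, and $t_1/h\to1/c_1\in(1,2)$. In the second bound of (S9), use $\bar w^2$ for $x\le t_1$ and $\bar w$ for $x>t_1$. This gives
$$d\mathsf H^2\le o(1)+Cph^{r-2}\phi(t_1)\le o(1)+Ce^{-\omega/2}\to0.$$
For this choice,
$$h^2=2c_1^2\log p+\{c_1^2/c_2+(r-1)c_1\}\log\log p+O(\omega).$$

Subtracting (8) in each case gives the asserted bound with error $O(\omega)$. Since $\omega$ may diverge arbitrarily slowly, the error can be replaced by $O(1)$. ∎

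## S6 Proof of Theorem 4

We have $r/n_0=p^{2e_1+o(1)}$ and $\sqrt p/k\sim p^{e_2}$, with $e_1,e_2>0$.

**Upper bound.** The statistic $\|Z\|_F^2$ is chi-square with $p$ degrees of freedom and noncentrality at least $kh^2$. By Chebyshev's inequality, the $L_2$ test has $\mathcal H^2\le C\sqrt p/k$.

The scan test involves at most $(2p)^{n_0}$ vectors. Let $x=n_0\log(2p)+\log(1/\alpha)$, and use the critical value $r+2\sqrt{rx}+2x$. The level is at most $\alpha$, since $\mathbb P(\chi_r^2>r+2\sqrt{rx}+2x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1).

Some row of $\mu$ has at least $n_0$ nonzero entries. The vector $v$ matching their signs has $\|\mu v\|^2\ge n_0h^2$. By Chebyshev's inequality, the power is at least $\delta$ once $n_0h^2\ge C(\sqrt{rx}+x)$. As $x=o(r)$, the scan test has $\mathcal H^2\le C(r\log p/n_0)^{1/2}$.

**Lower bound.** Let $\mu,\mu'$ be independent draws from a prior on $\mathcal U(\beta,h)$. By Lemma S3 and (S4), the likelihood ratio averaged over the prior and over $\mathcal O_r$ has null second moment
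$$V=\mathbb E\exp\langle U,\mu'\mu^{\rm T}\rangle\le\mathbb E\exp(\|\mu'\mu^{\rm T}\|_F^2/r).$$
Every invariant level-$\alpha$ test has worst-case power at most $\alpha+\sqrt{V-1}$. Put
$$\lambda=h^4/r,\qquad Q=k^2h^4p^{-1}e^{\lambda n_0}.$$
We construct a prior with $V\le e^{CQ}$ whenever $Q$ is below a small absolute constant.

Suppose $k\ge d/4$. Then $d\lceil k/d\rceil\le5k\le r$, because $r\ge p/(4k)$ and $k^2=o(p)$. Take a fixed $\mu$ with $\lceil k/d\rceil$ entries equal to $h$ in each column, no two of which share a row. Then $\|\mu\mu^{\rm T}\|_F^2=\|\mu^{\rm T}\mu\|_F^2\le25k^2h^4/d$, so $V\le e^{25Q}$.

Suppose $k<d/4$. Let $r_0=\min(r,k)$, so that $k\le r_0n_0\le2k$. Assign to each of the first $r_0$ rows $n_0$ blocks of $q=\lfloor d/(2k)\rfloor\ge d/(4k)$ columns, with all blocks disjoint. In each block, independently place one entry $\pm h$ in the assigned row, with uniform position and sign.

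The matrix $\mu'\mu^{\rm T}$ is then diagonal, and $V\le(\mathbb Ee^{\lambda X^2})^{r_0}$. Here $X$ is a sum of $L$ independent random signs, with $L\sim\mathrm{Bin}(n_0,1/q)$. When $\lambda L\le1/4$,
$$\mathbb E(e^{\lambda X^2}\mid L)\le(1-2\lambda L)^{-1/2}\le1+2\lambda L.$$
For integers $j$ with $1/(4\lambda)<j\le n_0$,
$$\mathbb P(L=j)e^{\lambda j^2}\le\Big(\frac{en_0}{jq}e^{\lambda n_0}\Big)^j\le\Big(\frac{4e\lambda n_0}qe^{\lambda n_0}\Big)^j.$$
Since $r_0\lambda n_0e^{\lambda n_0}/q\le8Q$, summing the geometric series gives $\mathbb Ee^{\lambda X^2}\le1+CQ/r_0$ for small $Q$. Hence $V\le e^{CQ}$ in this case too.

It remains to choose $h$.

- If $e_2<e_1$, take $h^2=c\sqrt p/k$. Then $Q\to c^2$, and the power is below $\delta$ for small $c$.
- If $e_1<e_2$, take $h^4=(e_2-e_1)r\log p/n_0$. Then $Q=p^{-(e_2-e_1)+o(1)}\to0$.
- If $e_1=e_2$, take $h^2=p^{e_1-\eta}$ for any fixed $\eta>0$. Again $Q\to0$.

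These bounds prove the assertions about $\mathcal H_{\rm inv}^2$. The assertion about $\mathrm{MRD}_{\rm inv}$ follows from $\mathcal H_{\rm opt}^2\asymp\log p$. ∎
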